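# Steered Propagation: Update Order Alone Solves Random Linear Systems and Locally Stabilizes Belief Propagation on Random Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

The order of asynchronous updates can decide whether a fixed point iteration converges, but little is known about how much order alone can achieve. We study this question without damping, step sizes or delays. We show that if an irreducible nonsingular linear system with nonzero diagonal contains one *steering block*, a subsystem of as few as four equations satisfying explicit conditions, then Gauss-Seidel converges from every start under some fixed periodic order. The period is polynomial in the dimension and in the logarithm of a conditioning parameter. For an $n\times n$ matrix with independent Gaussian entries, with probability tending to one, all $n!$ round-robin orders diverge, yet a fixed sequence of $O(n^2\log^2 n)$ updates halves every error. For the standard random Ising grids with coupling parameter $C\ge3$, with probability tending to one, every fixed point of belief propagation is locally attracting under some undamped schedule of polynomial period. Finally, we exhibit an open set of linear systems on which an informed schedule converges and every schedule fixed in advance fails from almost every start. Our schedules are built from full knowledge of the system, and are not proposed as faster solvers.

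## 1 Introduction

Many computations in inference and numerical analysis solve fixed point equations by recomputing one coordinate at a time. Belief propagation (BP) and the Gauss-Seidel method are the best known examples. Both leave open the order of the updates, and both often fail to converge on hard problems.

Elidan, McGraw and Koller (2006) analyzed asynchronous BP under a contraction assumption and introduced residual belief propagation. Their experiments revealed something that a contraction analysis cannot explain: the schedule changes *whether* BP converges. They conjectured that informed schedules avoid oscillations that oblivious ones suffer from. They also observed that, even for linear equations, there was almost no theory of designing asynchrony to obtain convergence.

The classical guarantees, such as diagonal dominance and positive definiteness, constrain the whole matrix, and under them every round-robin order succeeds. Beyond these conditions, convergence is usually obtained by adding a continuous parameter such as a step size. A schedule has no such parameter. Each update overwrites a coordinate, and in a typical dense system it creates far more residual than it removes.

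In this paper, we show that order alone is nevertheless enough for a very broad class of systems.

- **A local condition suffices (Theorem 4.1).** An irreducible nonsingular linear system containing one steering block has a convergent periodic order, of length polynomial in the dimension and in the logarithm of a conditioning parameter. No dominance, sign or spectral condition is placed on the other equations.
- **Large random systems are solvable (Theorem 5.1).** For independent entries from a Gaussian or similar density, with high probability every round-robin order diverges, while one sequence of $O(n^2\log^2n)$ updates halves every error. If the sequence may depend on the initial error, $O(n\log^2n)$ updates suffice.
- **BP fixed points can be made attracting (Theorem 5.2).** On the random grids of Elidan et al. with $C\ge3$, with high probability as the grid grows, each fixed point is locally attracting under its own undamped schedule of polynomial period. It need not be a minimum of the Bethe free energy.
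- **Information can be essential (Proposition 4.2).** On an open set of linear systems, a schedule that observes the residuals converges, while every oblivious schedule fails from almost every start.

The idea is to put oscillation to use. In a steering block, one update pattern overshoots the local solution and others approach it. Products of these patterns approximate any real step size, so the block can send arbitrary values into the rest of the system.

## 2 Asynchronous Fixed Point Iteration

Consider equations $x=f(x)$ on $\mathbb R^n$, where $f_i$ does not depend on $x_i$. To *update* $i$ is to replace $x_i$ by $f_i(x)$, using current values. A *word* is a finite sequence of updates, and a *periodic schedule* repeats one word. It is *round-robin* if each index occurs exactly once in that word. We write $\|\cdot\|$ for the max-norm and its induced matrix norm, and $\rho$ for the spectral radius.

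In the linear case $f(x)=Bx+c$, where $B$ has zero diagonal and $A=I-B$ is nonsingular. Any nonsingular system with nonzero diagonal takes this form after scaling its rows, and the updates are then Gauss-Seidel relaxations. Let $z=x-x^*$ be the error and $r=Az$ the residual. Updating $i$ subtracts $r_i$ from $z_i$, so it multiplies the error by
$$U_i=I-e_ie_i^TA .$$
The *matrix of a word* is the corresponding product $P$. If $\|P\|\le\frac12$, the periodic schedule converges geometrically for every $c$ and every start.

The linear case governs the nonlinear one locally. Suppose $f$ is continuously differentiable, with Jacobian $B$ at a fixed point. By the chain rule, the map defined by a word has derivative $P$ there. Hence $\|P\|\le\frac12$ gives geometric convergence from a neighborhood of the fixed point.

We say that $i$ *reads* $j$, and draw an arc $j\to i$, if $b_{ij}\ne0$. The system is *irreducible* if this graph is strongly connected. The *gain* of a cycle is the product of its entries of $B$. To *solve* a set $R$ is to overwrite $z_R$ so that $r_R=0$. The remaining residuals are then obtained by applying the Schur complement of $A_{RR}$ to the remaining coordinates.

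Finally, let $K$ be a set with $A_{KK}$ nonsingular, and let $\bar K$ be its complement. The *deviation* of $K$ from its local solution is
$$y=A_{KK}^{-1}r_K=z_K+Fz_{\bar K},\qquad F=A_{KK}^{-1}A_{K\bar K}. \tag{1}$$
A word in $K$ fixes $z_{\bar K}$, and acts on $y$ exactly as it acts on the error of the isolated system $A_{KK}$. For a matrix $X$ on $\mathbb R^K$, its *lift* is the linear map of $z$ that fixes $z_{\bar K}$ and replaces $y$ by $Xy$.

## 3 Steering Blocks

**Definition 3.1:** A set $K=R\sqcup\{o,q\}$ with $B_{KK}$ irreducible is a *steering block* if the following conditions hold.

1. $\rho(|B_{RR}|)<1$.
2. Let $G$ be the $2\times2$ Schur complement of $A_{RR}$ in $A_{KK}$, and let $s=G_{oo}$. The set $R\cup\{o\}$ contains an induced directed cycle through $o$ whose gain $\gamma$ satisfies
$$-1<\gamma<0,\qquad 2<s<2-2\gamma .$$
3. $G_{oq}G_{qo}\ne0$, and $s'=\det G/s$ is neither $0$ nor $1$.

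The second condition asks for negative feedback of moderate strength. The third only excludes degeneracies. Note that $A_{KK}$ is nonsingular.

**Example 3.2:** Take a star with center $o$ and three leaves, one of which is $q$. Put $b_{oj}=1$ and $b_{jo}=-\frac34$ for each leaf $j$. Then $\gamma=-\frac34$, $s=\frac52$ and $s'=\frac{13}{10}$, so this is a steering block. A cycle of length two is always induced, so every nearby $4\times4$ matrix with zero diagonal is also a steering block. ∎

In this section we work in the isolated system $A_{KK}$, with error $y$. Implicit constants here and in Theorem 4.1 depend only on the block. They are uniform over nearby steering blocks with the same $o$, $q$ and cycle, because the finitely many choices made in the proofs remain valid nearby.

### 3.1 Synthesizing a Step Size

Let $\sigma(y)=sy_o+G_{oq}y_q$, which is the residual at $o$ once $R$ is solved. For real $t$, let $L(t)$ be the map that keeps $y_q$, changes $y_o$ so as to multiply $\sigma$ by $t$, and solves $R$. The matrix $L(t)$ is affine in $t$, and $L(t)L(t')=L(tt')$.

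**Lemma 3.3:** *If $T\ge2$ and $|t|\le T$, then $L(t)$ is within $1/T$ of the matrix of a word in $R\cup\{o\}$ of length $O(\log^2T)$.*

**Proof:** It suffices to obtain accuracy $O(1/T)$, so we may assume $|t|\ge1/T$.

Let $Z_d$ be the matrix of the word that updates $o$ and then goes around the cycle $d-1$ times, ending at $o$. Within the cycle each index reads only its predecessor. After the first lap, the changes therefore shrink by the factor $\gamma$ per lap, so the $Z_d$ are uniformly bounded. If $R$ is solved initially, the successive changes of $y_o$ are $-\sigma,-\gamma\sigma,\dots,-\gamma^{d-1}\sigma$. Thus
$$L(1)Z_dL(1)=L(\mu_d),\qquad \mu_d=1-s\,\frac{1-\gamma^d}{1-\gamma}. \tag{2}$$
By Definition 3.1, $\mu_1<-1$, while $\lim_d\mu_d=1-s/(1-\gamma)$ lies in $(-1,0)$.

We approximate $t$ by a product of the $\mu_d$. Put $\lambda_d=\log|\mu_d|$ and $\epsilon_d=|\lambda_d-\lambda_{d+1}|$. By Eq. (2), $\epsilon_d/|\gamma|^d$ has a finite positive limit. We can therefore fix integers $d_0$ and $k$ such that, for all $d\ge d_0$,
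$$-1<\mu_d<0,\qquad 0<\epsilon_d\le k\epsilon_{d+1},\qquad k\epsilon_{d_0}\ge2\lambda_1 .$$
Choose $D\ge d_0$ with $D=O(\log T)$ and $\epsilon_D\le T^{-2}$. We build the product in three steps.

First, for each $d=d_0,\dots,D$, take $k$ copies of whichever of $\mu_d,\mu_{d+1}$ has the smaller modulus. Second, add copies of $\mu_{d_0}$ until the logarithm of the modulus of the product is at most $\log|t|-\lambda_1$. Then add as many copies of $\mu_1$ as possible, subject to the product having the sign of $t$ and modulus at most $|t|$. There are now $O(\log T)$ factors, and the logarithm falls short of $\log|t|$ by less than $2\lambda_1\le k\epsilon_{d_0}$.

Third, process $d=d_0,\dots,D$ in order. Switching one of the $k$ copies at level $d$ to the other of $\mu_d,\mu_{d+1}$ preserves the sign and reduces the shortfall by $\epsilon_d$. Greedy switching takes a shortfall in $[0,k\epsilon_d]$ to one in $[0,\epsilon_d]\subseteq[0,k\epsilon_{d+1}]$. The final product is within $T\epsilon_D\le1/T$ of $t$.

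By Eq. (2), $L(t)$ is thus within $O(1/T)$ of a product of $O(\log T)$ bounded matrices, each equal to $L(1)$ or to some $Z_d$ with $d\le D+1$. By the first condition of Definition 3.1, sweeps over $R$ contract in a weighted max-norm and converge geometrically to $L(1)$. An error in one factor is amplified by at most $T^{O(1)}$. We may therefore replace each $L(1)$ by $O(\log T)$ sweeps. ∎

### 3.2 Sending a Prescribed Value

A block with zero deviation cannot be moved by its own updates. We therefore need it to send any prescribed value, including zero, while keeping its deviation away from zero.

**Lemma 3.4:** *Let $y,a\in\mathbb R^K$ be nonzero, and let $y_0\in\mathbb R^K$ and $\tau\in\mathbb R$. There is a matrix $X$ such that $v=Xy$ satisfies*
$$a^Tv=\tau,\qquad \|v+y_0\|\ge1,\qquad \|v\|=O\!\left(1+\frac{|\tau|}{\|a\|}\right),\qquad \|X\|=O\!\left(\frac{\|v\|}{\|y\|}\right).$$
*For every $T\ge2+\|X\|$, this $X$ is within $1/T$ of the matrix of a word in $K$ of length $O(\log^2T)$. The last assertion also holds for $X=0$.*

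**Proof:** Let $V$ be the plane of vectors for which $R$ is solved, with coordinates $(y_o,y_q)$. We first approximate the matrices $ue_q^T$ for $u\in V$.

Let $w\in V$ have $w_q=1$ and $\sigma(w)=0$. Then $L(0)=we_q^T$, and the residual of $w$ at $q$ is $s'$. The vector $u(t)=L(t)U_qw\in V$ has
$$u(t)_q=1-s',\qquad u(t)_o=w_o+(1-t)\,s'G_{oq}/s .$$
Its multiples therefore include every $u\in V$ with $u_q\ne0$. Moreover,
$$\alpha(t)=(U_qu(t))_q=(1-G_{qq})\,u(t)_q-G_{qo}\,u(t)_o$$
is a nonconstant affine function of $t$, and
$$L(t')\,U_q\,L(0)\,U_q\,L(t)\,U_q\,L(0)=\alpha(t)\,u(t')\,e_q^T. \tag{3}$$
Given $u\in V$ with $\|u\|=O(T)$, perturb it by $O(1/T)$ so that $|u_q|\ge1/T$. Eq. (3) then represents $ue_q^T$ with $|t|,|t'|\le T^{O(1)}$. By Lemma 3.3, words of length $O(\log^2T)$ approximate $ue_q^T$ to accuracy $O(1/T)$. This includes $u=0$.

Next, the matrices of words span all matrices on $\mathbb R^K$. Their span is an algebra containing each $e_ie_i^TA_{KK}$. Multiplying along paths gives each $e_ie_j^TA_{KK}$, and $A_{KK}$ is nonsingular. In particular, there is a finite list of word matrices $W'$ for which the rows $e_q^TW'$ span. One of them satisfies $|(W'y)_q|=\Omega(\|y\|)$.

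Now consider the planes $\Pi=WV$, where $W$ is a word matrix that is injective on $V$. Their span is invariant under each $U_i$. Indeed, if $U_i$ is injective on $\Pi$, then $U_i\Pi$ is another such plane. Otherwise $\Pi$ contains $\ker U_i=\mathbb Re_i$, and then $U_i\Pi\subseteq\Pi$. So these planes span $\mathbb R^K$, and we fix finitely many that do.

On one of them, $\Pi=WV$, the functional $a^T$ has norm $\Omega(\|a\|)$. Choose $v_0,v_1\in\Pi$ with
$$a^Tv_0=\tau,\qquad \|v_0\|=O(|\tau|/\|a\|),\qquad a^Tv_1=0,\qquad \|v_1\|=1 .$$
One of the two vectors $v=v_0\pm v_1$ has $\|v+y_0\|\ge1$. Take $u\in V$ with $Wu=v/(W'y)_q$, and set $X=Wue_q^TW'$. Since $W$ and $W'$ come from finite lists, $\|u\|=\Theta(\|X\|)=O(\|v\|/\|y\|)$. All the assertions follow, after replacing $T$ by a constant multiple. ∎

## 4 Steered Propagation

### 4.1 Convergence Under a Fixed Order

We now show that one block can control the whole system.

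**Theorem 4.1:** *Let $A=I-B$ be irreducible and nonsingular, with $b_{ii}=0$, and suppose that it contains a steering block. Let $M\ge2$ bound $\|B\|$, $\|A^{-1}\|$, and $1/|b_{ij}|$ for every nonzero $b_{ij}$. Then some word of length $O(n^8\log^2M)$ has a matrix $P$ with $\|P\|\le\frac12$. The constant depends only on the block. Repeating this word solves $x=Bx+c$ for every $c$ and from every start.*

**Proof:** We first allow, as *ideal operations*, the lifts of the matrices of Lemma 3.4. We claim that any given error $z$ can be sent exactly to zero using $O(n^2)$ updates and at most $n$ ideal operations, each of norm $M^{O(n)}$. All operations are linear, so we may rescale the error whenever convenient.

*Exciting the block.* Let $\|z\|=1$. Some residual has modulus at least $1/M$. Follow a shortest path from its index to $K$. Along an arc $j\to i$, updating $j$ changes $r_i$ by $b_{ij}r_j$. So, by either performing or skipping this update, we make $|r_i|$ at least $1/(2M)$ times the previous value of $|r_j|$. After at most $n$ updates, a residual in $K$ has modulus at least $M^{-O(n)}$, while $\|z\|\le M^n$. By Eq. (1),
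$$\|y\|\ge M^{-O(n)}\|z\|. \tag{4}$$

*Clearing the other coordinates.* Treat the indices $k\in\bar K$ in order of nonincreasing distance from $K$. At the start of each stage, rescale so that $\|z\|=1$. Let $K\to p_1\to\dots\to p_d=k$ be a shortest path, and let $a^T$ be row $p_1$ of $B$ restricted to $K$. Then $\|a\|\ge1/M$. The stage applies an ideal operation that sends $y$ to some vector $v$, and then updates $p_1,\dots,p_d$.

Because the path is shortest, only $p_1$ among its indices reads $K$, and $p_j$ reads no $p_i$ with $i<j-1$. The new vector $z_{\bar K}$ therefore depends on $v$ only through $\tau=a^Tv$. The new value of $z_k$ is
$$\tau\prod_{j=2}^{d}b_{p_jp_{j-1}}+\beta ,$$
where $\beta$ is independent of $v$ and $|\beta|\le M^{O(n)}$. Choose $\tau$ to make this zero, so that $|\tau|\le M^{O(n)}$.

This choice determines the change $\Delta$ in $z_{\bar K}$. By Eq. (1), the deviation at the end of the stage will be $v+F\Delta$. Apply Lemma 3.4 with $y_0=F\Delta$. By Eq. (4), the resulting operation has norm $M^{O(n)}$.

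The stage ends with $\|y\|\ge1$ and $\|z\|\le M^{O(n)}$. These bounds do not involve the previous deviation, so Eq. (4) holds with one constant throughout. The indices $p_1,\dots,p_{d-1}$ are closer to $K$ than $k$ is, so no cleared coordinate is disturbed.

When $z_{\bar K}=0$, the lift of $X=0$ gives $z=0$. This proves the claim.

*Clearing all errors.* Put $P_0=I$ and $P_j=Q_jP_{j-1}$, where $Q_j$ is the product given by the claim for the vector $P_{j-1}e_j$. Then $P_j$ annihilates $e_1,\dots,e_j$, so $P_n=0$.

This product has $O(n^3)$ updates of norm at most $M$, and at most $n^2$ ideal operations of norm $M^{O(n)}$. By telescoping, replacing each $X$ by a matrix within $1/T$ of it changes the product by at most $M^{O(n^3)}/T$. Choose $T=M^{O(n^3)}$ to make this at most $\frac12$. By Lemma 3.4, each replacement can be a word of length $O(n^6\log^2M)$. ∎

The inequality $\|P\|<1$ is an open condition, so the same word also works for all sufficiently close matrices.

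### 4.2 Informed and Oblivious Schedules

Some hypothesis beyond irreducibility and nonsingularity is needed, even for generic matrices. The next result shows this, and separates the two kinds of schedule.

**Proposition 4.2:** *There is a nonempty open set of nonsingular $3\times3$ systems with the following two properties. Any sequence of updates fixed in advance converges to the solution only from a proper affine subspace of starting points. A schedule that repeatedly chooses among finitely many words, according to the current residuals, converges geometrically from every start.*

**Proof:** Suppose first that $|b_{ij}|\ge1$ for all $i\ne j$. The range of $U_i$ is the plane $\{r_i=0\}$, which we parameterize by the coordinates other than $i$. For $j\ne i$, $U_j$ maps this plane to $\{r_j=0\}$ with determinant $\pm b_{ij}$. Hence the successive products along a fixed sequence cannot tend to zero. The errors that they drive to zero form a proper subspace.

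Now take
$$B=\begin{pmatrix}0&1&1\\-1&0&3/2\\-1&3/2&0\end{pmatrix},\qquad \det A=\tfrac{15}4 .$$
After index 1 is updated, the error is determined by $(\xi,\zeta)=(z_2,z_3)$. The word $(2,1)$ replaces $\xi$ by $-\xi+\zeta/2$, and the word $(3,1)$ replaces $\zeta$ by $-\zeta+\xi/2$. Both preserve the positive definite form $E=\xi^2+\zeta^2-\xi\zeta/2$. Their product is a rotation for $E$ with trace $-7/4$. This trace is not an algebraic integer, so the rotation has infinite order and its orbits are dense in each ellipse.

The word $(2,3,1)$ sends $(0,1)$ to $(\frac12,-\frac14)$, reducing $E$ from $1$ to $\frac38$. Thus every nonzero vector can be rotated and then contracted so that $E$ is more than halved. By compactness, finitely many words suffice, and the choice among them is a function of $r=Az$. The same list works for all nearby $B$. These include an open set on which all $|b_{ij}|>1$. ∎

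## 5 Random Systems

Since a single small block suffices, large disordered systems are very likely to meet the hypothesis of Theorem 4.1. We treat two standard families. Below, *with high probability* means with probability tending to one as the size grows.

**Dense Linear Systems**

For dense systems we can also shorten the schedule substantially.

**Theorem 5.1:** *Let $\tilde A$ be an $n\times n$ matrix whose entries are drawn independently from a fixed distribution with finite mean and a bounded density that is positive near $0$. With high probability, all of the following hold for Gauss-Seidel updates on $\tilde A$.*

*(a) Every round-robin word has a matrix of spectral radius $\Omega(\sqrt n)$.*

*(b) For every $\varepsilon\in(0,\frac12]$, some word of length $O(n^2\log^2(n/\varepsilon))$ has $\|P\|\le\varepsilon$.*

*(c) For every such $\varepsilon$ and every error $z$, some word of length $O(n\log^2(n/\varepsilon))$ has $\|Pz\|\le\varepsilon\|z\|$.*

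**Proof:** Let $A$ be $\tilde A$ with its rows scaled to have unit diagonal.

*Round-robin orders.* For such an order, $I-P=N^{-1}A$, where $N$ is unit triangular in that order. Hence $1+\rho(P)\ge|\det A|^{1/n}$ for all orders at once.

Write $|\det\tilde A|=\prod_kd_k$, where $d_k$ is the distance from row $n-k+1$ to the span of the earlier rows. Rudelson and Vershynin (2015) show that if a vector has independent coordinates with densities at most $\kappa$, then its orthogonal projection on any $k$-dimensional subspace has density at most $(O(\kappa))^k$. Given the earlier rows, we therefore have $\Pr[d_k\le t\sqrt k]=O(t)$ and $\mathbb E(d_k/\sqrt k)^{-1/2}=O(1)$. By Markov's inequality, with high probability $|\det\tilde A|\ge e^{-O(n)}\sqrt{n!}$ and $\prod_i|\tilde a_{ii}|\le e^{O(n)}$. This proves (a).

*Typical bounds.* Fix a small neighborhood of Example 3.2. Each of $\lfloor n/4\rfloor$ disjoint principal $4\times4$ blocks of $B$ lies in it independently, with a fixed positive probability. So with high probability one does. For that block put $K_0=R\cup\{o\}$, and let $J$ be the complement of $K_0$. Let $\hat A$ and $S$ be the Schur complements of $A_{RR}$ and $A_{K_0K_0}$ in $A$.

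Before row scaling, each of $\hat A_{jo}$, $\hat A_{oj}$ and $S_{kj}$, for $j,k\in J$, is one entry of $\tilde A$ plus a function of the other entries. So is each diagonal entry, and so is the reciprocal of each entry of $\tilde A^{-1}$. Each such quantity has modulus below $n^{-4}$ with probability $O(n^{-4})$, and there are $O(n^3)$ of them over all candidate blocks. Also, with high probability all $|\tilde a_{ij}|\le n^4$. Since $S^{-1}$ is a submatrix of $A^{-1}$, some $H=n^{O(1)}$ bounds
$$n,\quad\|A\|,\quad\|\hat A\|,\quad\|S\|,\quad\|S^{-1}\|,\quad|S_{kj}|^{-1},\quad|\hat A_{jo}\hat A_{oj}|^{-1}\qquad(j,k\in J).$$

*Arbitrary step sizes.* We now write $L(t)$ for its lift. Call an error *idle* if $K_0$ is solved. The map $L(0)$ makes any error idle. An idle error is determined by $z_J$, has norm $O(H)\|z_J\|$, and has residual $r=Sz_J$ on $J$.

For $j\in J$, apply $L(0)U_jL(t)U_j$ to an idle error. The first update subtracts $r_j$ from $z_j$. Then $L(t)$ adds $(1-t)\hat A_{oj}r_j/s$ to $z_o$ and solves $R$. After the second update and $L(0)$, the error is idle again, and $z_j$ has decreased by $\omega r_j$, where
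$$\omega=2-\hat A_{jj}+(1-t)\hat A_{jo}\hat A_{oj}/s .$$
We can thus *relax* $j$ with any step $\omega$, using $|t|\le H^{O(1)}(1+|\omega|)$.

*One round.* Let $j\in J$, and let $\nu\in\mathbb R^J$ satisfy $\|\nu\|\le H$ and $(S\nu)_j=1$. Let $\Lambda\ge4H^8$, and let $r$ be the residual at the start of the round. Relax $j$ with step $-\Lambda$. Then relax each $k\ne j$ with step $\nu_k/(\Lambda S_{kj})$. Finally relax $j$ with step $1/S_{jj}$.

When $k$ is relaxed, its residual is $\Lambda S_{kj}r_j+r_k$, plus the effect of the earlier changes outside $j$. The vector $\Delta$ of changes outside $j$ therefore satisfies
$$|\Delta_k+\nu_kr_j|\le H^2\,(\|r\|+H\|\Delta\|)/\Lambda .$$
It follows that $\|\Delta\|\le3H\|r\|$, and that the right side is at most $4H^4\|r\|/\Lambda$. The last relaxation makes residual $j$ zero, as it is for the vector $z_J-\nu r_j$. So the round ends within $4H^6\|r\|/\Lambda$ of $z_J-\nu r_j$.

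For (c), apply $L(0)$. Unless the error is now zero, perform one round with $j$ maximizing $|r_j|$ and $\nu=z_J/r_j$. For (b), apply $L(0)$ and perform one round for each $j\in J$, with $\nu=S^{-1}e_j$. In residual coordinates this round is within $4H^7/\Lambda$ of $I-e_je_j^T$. The product of these projections is zero, so the product of the rounds has norm at most $8H^8/\Lambda$. In both cases, $\Lambda=(n/\varepsilon)^{O(1)}$ gives the required bound with $\varepsilon/2$.

*Replacing the ideal operations.* Every product of consecutive factors has norm at most some $Q=(n/\varepsilon)^{O(1)}$. Indeed, products of whole rounds are bounded in residual coordinates. Within a round, all but two relaxations have norm at most $1+H^3/\Lambda$ on $z_J$. Each relaxation has four factors and ends in an idle state.

If $m$ factors are each perturbed by $1/T$, expanding the product shows that it changes by at most $Q((1+Q/T)^m-1)$. Hence $T=(n/\varepsilon)^{O(1)}$ suffices, and Lemma 3.3 implements each $L(t)$ with $O(\log^2(n/\varepsilon))$ updates. There are $O(n^2)$ such factors in (b), and $O(n)$ in (c). ∎

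The bound in (c) is optimal up to its logarithmic factor, since the all-ones error requires an update of every coordinate.

**Ising Grids**

Consider $p(x)\propto\exp(\sum_{ij}J_{ij}x_ix_j+\sum_ih_ix_i)$ on the $N\times N$ grid, with $x_i=\pm1$. In half log-ratio coordinates, the sum-product updates are
$$u_{i\to j}:=g_{ij}\Big(h_i+\sum_{k\ne j}u_{k\to i}\Big),\qquad g_{ij}(t)=\operatorname{artanh}(\tanh J_{ij}\tanh t), \tag{5}$$
where $k$ ranges over neighbors of $i$. Note that $|g_{ij}|\le|J_{ij}|$, and that
$$\tanh|J_{ij}|/\cosh^2t\le|g'_{ij}(t)|\le\tanh|J_{ij}| .$$

Let all parameters be independent. The couplings are uniform on $[-C/2,C/2]$. The fields have a common distribution with finite mean and a bounded density that is positive near $0$. This covers the benchmark of Elidan et al. (2006), who use uniformly sampled node potentials and values of $C$ between 7 and 13.

**Theorem 5.2:** *Fix $C\ge3$. With high probability as $N\to\infty$, the following holds for every BP fixed point $u^*$. There is a word of $N^{O(1)}$ undamped updates whose repetition converges geometrically to $u^*$ from a neighborhood of $u^*$.*

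**Proof:** We check the hypotheses of Theorem 4.1 for the Jacobian $B$ at every fixed point. Almost surely no coupling vanishes. The graph of $B$ is then the non-backtracking graph of the grid. This is strongly connected for $N\ge3$, as it is for any connected graph of minimum degree at least two other than a cycle (Kotani and Sunada, 2000).

*A steering block.* Consider two adjacent squares in isolation, consisting of an edge $ab$ and paths $b,l_1,l_2,a$ and $b,m_1,m_2,a$. Give $ab$ the coupling $-\frac54$, give the other six edges the coupling $\frac54$, and set the fields to zero. Put $\theta=\tanh\frac54$, so that $\theta^4>\frac12$.

A connected binary pairwise model with two independent cycles has a unique BP fixed point if spin flips cannot make it attractive (Watanabe and Fukumizu, 2009, Corollary 4). That applies here, and the fixed point is $u=0$.

Let $o=(a\to b)$ and $q=(m_2\to m_1)$. Let $R$ consist of the six messages along the two paths from $b$ to $a$, together with $a\to m_2$ and $m_1\to b$. These ten messages form an irreducible block, and the graph on $R$ is acyclic. The cycle through $a,b,l_1,l_2$ is induced and has gain $\gamma=-\theta^4$. Summing over paths through $R$ gives
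$$G=\begin{pmatrix}1+2\theta^4&\theta^5\\-\theta^5&1-\theta^6\end{pmatrix},\qquad s'=1-\theta^6+\frac{\theta^{10}}{1+2\theta^4}\in(0,1).$$
Since $2<1+2\theta^4<2+2\theta^4$, this is a steering block. It remains one when its nonzero entries are slightly perturbed.

Call a pair of adjacent squares in the grid *good* if its couplings and fields are within $\delta$ of the values above, and all other couplings incident to it have modulus at most $\delta$. Any fixed point of the grid restricts to a fixed point of a good pair, with effective fields $O(\delta)$. By compactness and uniqueness, all such restrictions tend to zero as $\delta\to0$. For a small fixed $\delta$, a good pair therefore supplies a steering block at every fixed point, with uniform constants.

There are $\Omega(N^2)$ pairs that depend on disjoint sets of parameters, and each is good with a fixed positive probability. So a good pair exists with high probability.

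*Conditioning.* We have $\|B\|\le3$. With high probability all $|h_i|\le N^3$ and all $|J_{ij}|\ge N^{-3}$. The nonzero entries of $B$ then have modulus at least $e^{-O(N^3)}$.

It remains to bound $A^{-1}$. Fix the couplings. For a vector $\eta$ of node fields, the equations $u_{i\to j}=g_{ij}(\eta_i-u_{j\to i})$ are contractions on each edge, and so define a smooth function $u(\eta)$. Put
$$\Phi_i(\eta)=\eta_i-\sum_ju_{j\to i}(\eta).$$
The BP fixed points are exactly the vectors $u(\eta)$ with $\Phi(\eta)=h$.

At such a point, $A=D-\Gamma\Sigma$. Here $\Sigma$ sums the messages entering each node, $\Gamma$ is the derivative of the right sides of the edge equations with respect to $\eta$, and $D$ has one $2\times2$ block per edge, with determinant $1-g'_{i\to j}g'_{j\to i}$. Since $\Phi'=I-\Sigma D^{-1}\Gamma$,
$$|\det A|=\det D\cdot|\det\Phi'|\ge e^{-O(N^2)}\,|\det\Phi'| .$$

When $\|h\|\le N^3$, all solutions lie in the cube $\|\eta\|\le N^3+2C$. By the area formula, the part of this cube where $|\det\Phi'|\le e^{-N^3}$ has an image of volume at most $e^{-N^3+O(N^2\log N)}$. The joint density of $h$ is at most $e^{O(N^2)}$. So, with high probability, $|\det A|\ge e^{-O(N^3)}$ at every fixed point.

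By Hadamard's inequality, the cofactors of $A$ are at most $e^{O(N^2)}$. Theorem 4.1 therefore applies with $n=4N(N-1)$ and $\log M=O(N^3)$. The linearization argument of Section 2 completes the proof. ∎

## 6 Discussion and Future Work

We have shown that a few equations with suitable negative feedback make any irreducible nonsingular linear system that contains them solvable by scheduling alone. In an Ising grid, two adjacent frustrated squares can supply this feedback. Frustration, which is usually blamed for oscillation, is here what allows the schedule to stabilize a fixed point.

Chazan and Miranker (1969) characterized the linear systems that converge under *every* admissible schedule with delays, by the condition $\rho(|B|)<1$. Systems with a steering block violate it. It is known that asynchrony can stabilize particular unstable systems. Kozyakin et al. (2019) survey stabilizability, and Lale et al. (2020), building on work of Teke and Vaidyanathan, give examples and a mean-square criterion for random updates. Fisher and Fuller (1958) obtain convergence for generic matrices, but by choosing a real step size for each equation. We know of no earlier result that solves large random systems by order alone.

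For BP, Heskes (2002) and Watanabe and Fukumizu (2009) relate stability under damping to minima of the Bethe free energy. In particular, no damping stabilizes the parallel iteration when the Jacobian has an eigenvalue with real part above one. Theorem 5.2 has no such restriction. Closest in spirit is the work of Tarlow et al. (2011), who use both scheduling and damping to make max-product perform graph cuts on binary submodular energies.

Two ingredients of our proofs have precedents. Driving a state to zero by time-varying scalar gains is the subject of Artstein and Weiss (2005), where real gains are given as controls. Here the gains must be built from discrete updates, which Lemma 3.3 does by a classical greedy digit expansion.

The results have three limits. First, constructing the orders uses as much knowledge as solving the system, and the intermediate errors can be large. Second, Theorem 5.2 is local: its order depends on the fixed point, and it says nothing about convergence from uniform messages. Third, our condition is sufficient but not necessary. It never holds when $B$ is symmetric or nonnegative, since neither case has an induced cycle of negative gain.

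It remains open to characterize all systems that admit a convergent order, and to determine whether the gap between parts (b) and (c) of Theorem 5.1 is real. The most useful next step would be a cheap rule, based on the residuals, that recovers some of this power without knowing the solution.
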